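# The Price of Learning in Strategic Network Negotiations

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who negotiate a network of bilateral contracts can profit from learning each other's beliefs. We ask what this learning costs the network, in the model of Jalan and Chakrabarti. Suppose that equally risk-averse agents hold beliefs distributed like independent sample means of zero-mean returns. We prove that agents who learn nothing keep at least 8/9 of the expected gains from trade, and that they keep at least 3/4 whatever they learn. Both constants are tight, and hold for every number of agents and every covariance matrix. They follow from a conservation law: correlations can redistribute the incentive to misreport, but cannot change its total. In large markets with few risk factors, full learning destroys at least a $5/36-o(1)$ share of the gains. For arbitrary beliefs, we give a guarantee that depends only on the number of risk factors. Finally, we show that the most favorable correlations among $n$ fully informed agents give efficiency $1-(2+o(1))/n$.

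## 1 Introduction

Many markets are built from bilateral deals. Banks negotiate swaps with other banks, and manufacturers negotiate quantities with suppliers. A participant who knows how much its counterparty values a deal can demand better terms. Participants therefore try to learn about each other, and regulators must decide how much to make public.

Jalan and Chakrabarti [JC24] model such a market as a network formation game. Agents announce possibly false beliefs about returns, and the announcements determine all contracts and prices. The authors compute the Nash equilibria among informed agents. They also give an algorithm by which an uninformed agent can recover the beliefs of others. Their treatment of learning takes the viewpoint of the learner. We take the viewpoint of the network:

> **(Q1)** What share of the gains from trade is lost when agents learn about each other?

One might not expect a clean answer. An agent may learn some beliefs exactly and others with noise. It may not know who is strategic, or what the others have learned. Moreover, contracts are correlated, so a misreport on one edge can move every other edge. In [JC24], a change in one correlation decides whether strategic agents gain or lose. Hence we also ask:

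> **(Q2)** How does the loss depend on the correlations between contracts?

We obtain three groups of results.

**Tight guarantees with and without learning.** For *balanced* beliefs, which model independent estimation from data, efficiency is at least $3/4$ under every information structure (Theorem 4.2). Without learning it is at least $8/9$, and each strategic agent keeps at least $3/4$ of its own gains (Theorem 4.3). Showing any agent's data to another strategic agent strictly lowers efficiency relative to privacy (Theorem 4.4).

**The price of learning in factor markets.** With few risk factors, full information is asymptotically the worst information structure. If idiosyncratic risks are uniform, privacy is asymptotically the best (Theorem 5.1). With $r$ factors we also bound the loss for arbitrary beliefs, independently of the number of agents. The uniform case has the sharp guarantee $(2r+3)/(r+2)^2$ (Theorem 5.2).

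**The value of correlation.** Among $n\ge3$ fully informed strategic agents with balanced beliefs, uncorrelated contracts are the only worst case. The best correlations reduce the loss to $(2+o(1))/n$ (Theorem 5.3).

## 2 Background and Related Work

**Misreporting in networks.** The honest model is due to [JCS24] and its strategic version to [JC24]. The latter allows uncertainty about beliefs, but its agents do not condition on private signals, and it leaves welfare bounds open. [JP26] bound the cost of misreporting in opinion dynamics, where actions are scalar and information is complete.

**Market power in risk sharing.** [Ant17] studies mean-variance agents who misreport endowments and beliefs in a centralized market, and finds that the inefficiency vanishes as the market grows. [MR17] analyze price impact in decentralized markets where traders submit demand schedules. Our friction operators are a form of price impact. Our contracts always have two parties, so growth alone does not remove the loss. For a different model with additive values, [Ber+26] show that an optimally designed mechanism obtains half of the gains from trade. We keep the negotiation rule fixed and vary the information.

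**Information in quadratic games.** Our equilibrium characterization uses the Hilbert space method of [Rad62]; see also [Ui16]. The study of predictions valid for all information structures follows [BM13]. It is classical that sharing private information can hurt the players of a scalar quadratic game [Gal86, Rai96]. Indeed, for one isolated contract between symmetric agents, the values $8/9$ and $3/4$ are short calculations. Our contribution is that no correlated network does worse. We know of no earlier bound of this kind.

**Notation.** There are $n\ge2$ agents and $N=\binom n2$ pairs. The standard basis is $e_1,\dots,e_n$, a star on an operator denotes its adjoint, and $\preceq$ is the semidefinite order. We put
$$h(a)=\frac{a}{1+a}.$$
Since $h(B)=I-(I+B)^{-1}$, the relation $0\preceq B_0\preceq B$ implies $h(B_0)\preceq h(B)$.

**Background: stable networks.** A network consists of symmetric contract sizes $W$ and antisymmetric prices $P$. The diagonal of $W$ records self-investment. Agent $k$ has a belief $\mu_k=Me_k$ about mean returns and a risk aversion $\gamma_k>0$. The covariance $\Sigma\succ0$ and the matrix $\Gamma=\operatorname{diag}(\gamma_k)$ are public. With $w_k=We_k$, agent $k$ has utility
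$$g_k=w_k^T(\mu_k-Pe_k)-\gamma_kw_k^T\Sigma w_k.\tag{1}$$
For any announced beliefs $\mu_k'$, there is a unique network at which every announced utility is maximized given the prices [JCS24; JC24, Theorem 2.2]. This *stable point* is characterized by
$$\mu_k'-Pe_k=2\gamma_k\Sigma w_k\qquad\text{for all }k.\tag{2}$$

## 3 Negotiations with Arbitrary Information

We describe learning by its outcome, so that the results apply to any learning procedure.

**Definition 3.1 (Negotiation with an information structure).** The beliefs $M$ and the strategic set $S\subseteq[n]$ are drawn from a common prior, with $M$ square integrable. Agent $k$'s information is a $\sigma$-field $\mathcal I_k$ that determines $\mu_k$ and whether $k\in S$.

1. Each agent announces a square-integrable, $\mathcal I_k$-measurable position $\mu_k'$. If $k\notin S$, then $\mu_k'=\mu_k$.
2. The network is formed by (2), and utilities are given by (1).

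An *equilibrium* is a profile from which no agent can raise its expected utility by deviating. Information is *private* if $\mathcal I_k=\sigma(\mu_k)$ for all $k$, and *full* if everyone knows $M$. In these two cases we take $S$ to be fixed.

Private coins can be included in $\mathcal I_k$, so mixed strategies are covered. As in [JC24], agents use what they learn only to bargain, and do not revise their own $\mu_k$.

An agent who only self-invests earns $g_k^0=M_{kk}^2/(4\gamma_k\Sigma_{kk})$. Let $G_k=\mathbb E[g_k-g_k^0]$ be its equilibrium gain from trade, and let $G_k^*$ be its gain when everyone is honest. The *efficiency* is
$$\operatorname{Eff}=\frac{\sum_kG_k}{\sum_kG_k^*},$$
where we assume the denominator is positive.

**Definition 3.2 (Friction operators).** Let $\mathbb H$ be the space of symmetric $n\times n$ matrices, with inner product
$$\langle Y,Z\rangle=2\sum_k\gamma_k(Ye_k)^T\Sigma(Ze_k).$$
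Define $J_k:\mathbb R^n\to\mathbb H$ by $\langle J_kv,Z\rangle=v^TZe_k$. Let $U_k$ be its range and $Q_k$ the orthogonal projection onto $U_k$. Set
$$R_k=2\gamma_kJ_k\Sigma J_k^*,\qquad A_k=Q_k-R_k,\qquad A=\sum_kA_k.$$

The operator $R_k$ measures agent $k$'s own risk. The operator $Q_k$ measures the least total risk of a network that gives $k$ the same contracts. So the *friction* $A_k$ measures the risk that $k$'s contracts force on others.

Let $W^*$ be the honest network. Let $\Pi$ project onto the orthogonal complement of the diagonal matrices in $\mathbb H$, a space of dimension $N$. Proofs appear in the appendices.

**Theorem 3.3 (Equilibrium).** Every information structure has an almost surely unique equilibrium. Its network is $W=(I+\mathcal A)^{-1}W^*$, where
$$\mathcal AZ=\sum_k\mathbf 1_{\{k\in S\}}A_k\,\mathbb E[Z\mid\mathcal I_k]$$
satisfies $0\preceq\mathcal A\preceq A$ on square-integrable random networks. Moreover,
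$$\operatorname{Eff}=1-\frac{\mathbb E\|h(\mathcal A)\Pi W^*\|^2}{\mathbb E\|\Pi W^*\|^2}.\tag{3}$$

**Theorem 3.4 (Conservation of friction).** For every $\Sigma$ and $\Gamma$, we have $\operatorname{tr}A=N$.

Thus each pair of agents contributes exactly one unit of friction. Correlations only decide where it falls.

## 4 Outcomes With and Without Learning

Conservation is useful when beliefs are not concentrated on the directions of highest friction.

**Definition 4.1.** Beliefs are *centered* if $\mu_1,\dots,\mu_n$ are independent and $\mathbb E[M+M^T]=0$. They are *$\kappa$-balanced* if, in addition, some $\tau>0$ satisfies
$$\tau\gamma_k\Sigma\preceq\operatorname{Cov}(\mu_k)\preceq\kappa\tau\gamma_k\Sigma\qquad\text{for all }k.$$
They are *balanced* if $\kappa=1$.

For example, let agent $k$ average $m_k$ independent returns with mean zero and covariance $\Sigma$. This is the sampling model of [JCS24, Section 2.3], without its Gaussian assumption. Then $\kappa=\max_k\gamma_km_k/\min_k\gamma_km_k$. Equal risk aversions and sample sizes give balanced beliefs.

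**Theorem 4.2 (Arbitrary learning).** For $\kappa$-balanced beliefs, every $\Sigma$, $\Gamma$, strategic set, and information structure satisfy
$$\operatorname{Eff}\ge\frac{2\kappa+1}{(\kappa+1)^2}.$$
For balanced beliefs this bound is $3/4$. It is attained when $\Sigma$ is diagonal, $S=[n]$, and information is full. It is never attained when $n\ge3$ and $\Sigma$ is not diagonal.

**Theorem 4.3 (No learning).** Suppose information is private.

1. For centered beliefs, $\operatorname{Eff}\ge3/4$.
2. For balanced beliefs, $\operatorname{Eff}\ge8/9$, with equality if $S=[n]$ and $\Sigma$ is a multiple of $\Gamma$.
3. For balanced beliefs, $G_k\ge\frac34G_k^*$ for every $k\in S$.

These theorems compare worst cases. The next one compares outcomes in the same market.

**Theorem 4.4 (Sharing data hurts).** Let beliefs be balanced and $S$ fixed. Suppose each $\mu_k-\mathbb E\mu_k$ is a finite sum of pieces $\xi_{kt}$. Assume that all pieces are independent, with mean zero and covariance $p_{kt}\operatorname{Cov}(\mu_k)$, where $p_{kt}>0$. Each agent observes its own pieces and a fixed collection of the others' pieces.

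Then efficiency is at most its value under private information. The inequality is strict if some strategic agent observes a piece belonging to another agent.

## 5 Outcomes for Correlated Contracts

An *$r$-factor market* has $\Sigma=\Sigma_0+FF^T$, where $\Sigma_0\succ0$ is diagonal and $F\in\mathbb R^{n\times r}$. The factors may be arbitrarily strong. We call the market *uniform* if $\Sigma_0$ is a multiple of $\Gamma$. The simulated covariances in [JC24] have this form.

**Theorem 5.1 (Price of learning).** Consider an $r$-factor market with balanced beliefs and $S=[n]$.

1. Under full information, $\operatorname{Eff}\le\frac34+\frac{r}{2(n-1)}$.
2. If the market is uniform, every information structure has $\operatorname{Eff}\le\frac89+\frac{4r}{9n}$.

By Theorem 4.3, moving from private to full information therefore lowers efficiency by at least
$$\frac5{36}-\frac r{2(n-1)}.$$
With 100 agents and two factors, efficiency falls from more than $88.8\%$ to less than $76.1\%$.

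The number of factors also controls the loss when nothing is assumed about beliefs.

**Theorem 5.2 (Arbitrary beliefs).** In an $r$-factor market, every prior, strategic set, and information structure satisfy
$$\operatorname{Eff}\ge\frac{4r+3}{(2r+2)^2}.$$
In a uniform market, $\operatorname{Eff}\ge(2r+3)/(r+2)^2$. The latter bound is best possible for every $n\ge r+2$.

This includes deterministic $M$, which is the game of [JC24]. A uniform one-factor market of any size keeps at least $5/9$ of its gains.

Theorem 4.2 shows that correlations help fully informed agents on average. We can say how much they can help.

**Theorem 5.3 (Best correlations).** For balanced beliefs, full information, and $S=[n]$,
$$1-\frac2n\ \le\ \sup_{\Sigma,\Gamma}\operatorname{Eff}\ \le\ 1-\frac2n+\frac{22}{n^{5/4}}.$$

The lower bound comes from the following network.

**Example 5.4 (Chain of shocks).** Put $b_j=e_j-e_{j+1}$, with $e_{n+1}=0$. Let $\Gamma=I$ and $\Sigma=\sum_{j=1}^n\varepsilon^jb_jb_j^T$. Shocks shift returns between neighbors, and their variances shrink along the chain.

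**Proposition 5.5.** In Example 5.4, let $S=[n]$, let information be full, and let $\varepsilon\to0$.

1. For balanced beliefs, $\operatorname{Eff}\to1-\frac1N\sum_{j=2}^n(1-1/j)^2>1-2/n$.
2. For balanced beliefs, $G_1/G_1^*$ has a limit that is $O(1/\log n)$.
3. If $M_{nn}$ has mean zero and is the only nonzero entry of $M$, then $\lim\operatorname{Eff}<2/n$.

**Learning removes the individual guarantee.** By parts 1 and 2, the network can be almost efficient while one agent loses almost all of its gains. Under privacy, that agent keeps three quarters.

**Balance cannot be dropped from Theorem 4.2.** The beliefs in part 3 are centered, so privacy gives efficiency at least $3/4$. Learning reduces it below $2/n$.

## 6 Conclusions and Future Work

The total friction in a network negotiation equals the number of pairs of agents. For balanced beliefs, this limits the loss to one ninth of the gains without learning, and to one quarter with any learning. Large uniform factor markets approach both limits.

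Two questions remain open. We have not identified the best information structure for general $\Sigma$, since Theorem 4.4 covers only the sharing of individual data. We also do not know whether the sharper bound in Theorem 5.2 holds for nonuniform markets.

## A Proofs

### A.1 Proofs of Theorems 3.3 and 3.4

By definition, $J_k^*Z=Ze_k$. The matrix $Y=J_kv$ is the symmetric solution of
$$2(\Sigma Y\Gamma+\Gamma Y\Sigma)=ve_k^T+e_kv^T.\tag{4}$$
In particular, $J_ie_j=J_je_i$.

**Lemma A.1.**

1. We have $\sum_kR_k=I$. The operator $R_k$ is positive definite on $U_k$ and vanishes on $U_k^\perp=\{Z:Ze_k=0\}$. Hence $0\preceq A_k\preceq Q_k$ and $I+A=\sum_kQ_k$.
2. We have $e_ke_k^T\in U_k$, and every $A_j$ vanishes on diagonal matrices.
3. If $\Sigma$ is diagonal, then $A=\Pi$. If $\Sigma$ is a multiple of $\Gamma$, then $A_k=\frac12Q_k\Pi$.

*Proof.* Part 1 follows from $\langle Z,R_kZ\rangle=2\gamma_k(Ze_k)^T\Sigma(Ze_k)$.

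For $j\ne k$, both $R_j$ and $Q_j$ annihilate $e_ke_k^T$. So $R_k$ fixes this matrix, and therefore so does $Q_k$. This gives part 2.

For diagonal $\Sigma$, we have $\|Z\|^2=2\sum_{i,j}\gamma_j\Sigma_{ii}Z_{ij}^2$. Thus $Q_k$ keeps row and column $k$ and erases the other entries. Each off-diagonal entry is kept twice, so $A=\Pi$. If $\Sigma$ is a multiple of $\Gamma$, the two parties bear equal shares of each contract's risk, which gives the last claim. ∎

*Proof of Theorem 3.3.* Multiply (2) by $(Ze_k)^T$ and sum over $k$. The prices cancel for symmetric $Z$, so $W=\sum_kJ_k\mu_k'$. Choosing a position is therefore equivalent to choosing $D_k=J_k(\mu_k-\mu_k')\in U_k$. By (1) and (2),
$$W=W^*-\sum_kD_k,\qquad g_k=\langle D_k,W\rangle+\tfrac12\langle W,R_kW\rangle.\tag{5}$$

An admissible deviation adds to $D_k$ a square-integrable, $\mathcal I_k$-measurable $H\in U_k$ that vanishes when $k\notin S$. It changes $g_k$ by
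$$\langle H,A_kW-D_k\rangle-\langle H,(I-\tfrac12R_k)H\rangle.$$
Since $I-\frac12R_k\succ0$, the choice $D_k$ is optimal exactly when $D_k=A_k\mathsf E_kW$, where $\mathsf E_kZ=\mathbf 1_{\{k\in S\}}\mathbb E[Z\mid\mathcal I_k]$.

Each $\mathsf E_k$ is an orthogonal projection on $L^2$ that commutes with $A_k$. Hence $\mathcal A=\sum_kA_k\mathsf E_k$ is self-adjoint and $0\preceq\mathcal A\preceq A$. Equilibria correspond bijectively to solutions of $(I+\mathcal A)W=W^*$, and there is exactly one solution.

Payments cancel in total utility, so
$$\sum_kg_k=\langle W^*,W\rangle-\tfrac12\|W\|^2.$$
Maximizing over diagonal $W$ gives $\sum_kg_k^0=\frac12\|(I-\Pi)W^*\|^2$. Therefore
$$\sum_k(g_k-g_k^0)=\tfrac12\|\Pi W^*\|^2-\tfrac12\|W^*-W\|^2.$$
Finally, $W^*-W=h(\mathcal A)W^*=h(\mathcal A)\Pi W^*$ by Lemma A.1(2). ∎

*Proof of Theorem 3.4.* The map $J_k^*$ is onto, so $\dim U_k=n$. Hence
$$\operatorname{tr}A=\sum_k\operatorname{tr}Q_k-\dim\mathbb H=n^2-\frac{n(n+1)}2=N.\qquad∎$$

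**Conventions.** On $U_k$, the operator $A_k$ has eigenvalue zero at $e_ke_k^T$. Call its other eigenvalues $a_{k1},\dots,a_{k,n-1}\in[0,1)$. The corresponding eigenvalues of $R_k$ are $1$ and $1-a_{ki}$. By Theorem 3.4, the $2N$ numbers $a_{ki}$ have mean $1/2$.

Write $Y=\Pi W^*$ and $\ell=\mathbb E\|h(\mathcal A)Y\|^2$. For centered beliefs, $W^*=\sum_kX_k$, where the terms $X_k=J_k(\mu_k-\mathbb E\mu_k)$ are independent with mean zero.

For $\kappa$-balanced beliefs, we rescale $M$ so that $\tau=2$. This changes no ratios. Then
$$R_k\preceq\operatorname{Cov}(X_k)\preceq\kappa R_k,\qquad I\preceq\operatorname{Cov}(W^*)\preceq\kappa I.\tag{6}$$
For balanced beliefs, it follows that $\operatorname{Eff}=1-\ell/N$ and $\mathbb Eg_k^0=1/2$.

### A.2 Proof of Theorem 4.2

For $a\ge0$, put $x=1/(1+a)\le1$ and $y=1/(1+\kappa)\le1/2$. Expanding gives
$$h(\kappa)^2+\frac{2\kappa(a-\kappa)}{(1+\kappa)^3}-h(a)^2=\frac{(x-y)^2(2-x-2y)}{x}\ge0.\tag{7}$$
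By (6) and conservation,
$$\mathbb E\langle Y,\mathcal AY\rangle\le\mathbb E\langle Y,AY\rangle\le\kappa N\le\kappa\,\mathbb E\|Y\|^2.\tag{8}$$
Apply (7) to $\mathcal A$ by the spectral theorem, and use (8). We get $\ell\le h(\kappa)^2\,\mathbb E\|Y\|^2$, which is the claimed bound. For diagonal $\Sigma$, full information, and $S=[n]$, we have $\mathcal AY=Y$, so $\operatorname{Eff}=3/4$.

Now suppose that beliefs are balanced and $\operatorname{Eff}=3/4$. Equality in (8) forces $\mathcal AY=AY$. When $\kappa=1$, (7) vanishes only at $a\in\{0,1\}$, so also $\mathbb E\|\mathcal AY\|^2=\mathbb E\langle Y,\mathcal AY\rangle$. Hence $\operatorname{tr}A^2=\operatorname{tr}A=N$. This gives $\operatorname{tr}(A-\Pi)^2=0$, so $A=\Pi$.

Fix $i\ne j$ and let $Z=J_ie_j=J_je_i$. This matrix lies in $U_i\cap U_j$, is orthogonal to the diagonal matrices, and has $Z_{ij}=\|Z\|^2>0$. Since
$$\sum_k\|Q_kZ\|^2=\langle Z,(I+A)Z\rangle=2\|Z\|^2,$$
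we have $Ze_k=0$ for $k\notin\{i,j\}$.

The diagonal entries of (4) now give $Z_{ii}=-\Sigma_{ij}Z_{ij}/\Sigma_{ii}$ and $Z_{jj}=-\Sigma_{ij}Z_{ij}/\Sigma_{jj}$. As $\Sigma_{ij}^2<\Sigma_{ii}\Sigma_{jj}$, the $\{i,j\}$ block of $Z$ is invertible. For $k\notin\{i,j\}$, column $k$ of (4) gives $Z\Sigma e_k=0$. Hence $\Sigma_{ik}=\Sigma_{jk}=0$. If $n\ge3$, varying $i,j$ shows that $\Sigma$ is diagonal. ∎

### A.3 Proof of Theorem 4.3

Let $W_k=(I+A_k)^{-1}X_k$ for $k\in S$, and $W_k=X_k$ otherwise. By independence, $W=\sum_kW_k$ solves the equilibrium equation, and
$$\ell=\sum_{k\in S}\mathbb E\|h(A_k)\Pi X_k\|^2.$$
Since $\|h(A_k)\|\le1/2$, this is at most $\frac14\mathbb E\|Y\|^2$. That proves part 1.

For balanced beliefs, $\operatorname{Cov}(X_k)=R_k$. The AM–GM inequality for $a,a,1-a$ gives $27a^2(1-a)\le(1+a)^3$. Hence
$$\ell=\sum_{k\in S}\sum_i\frac{(1-a_{ki})a_{ki}^2}{(1+a_{ki})^2}\le\sum_{k,i}\frac{1+a_{ki}}{27}=\frac N9.$$
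Equality holds if $S=[n]$ and all $a_{ki}=1/2$. With Lemma A.1(3), this proves part 2.

For part 3, note that $\operatorname{Cov}(W_j)\succeq R_j/4$ for every $j$. So $\operatorname{Cov}(W-W_k)\succeq(I-R_k)/4$. Substitute $D_k=A_kW_k$ in (5) and use an eigenbasis of $A_k$ in $U_k$. An eigenvalue $a$ contributes at least
$$\frac{a(1-a)}{(1+a)^2}+\frac{1-a}2\left(\frac{1-a}{(1+a)^2}+\frac a4\right)=\frac{1-a}2\left(\frac1{1+a}+\frac a4\right)$$
to $\mathbb Eg_k$. For the eigenvector $e_ke_k^T$, this equals $1/2=\mathbb Eg_k^0$. For the others, use $\frac1{1+a}+\frac{1+a}4\ge1$. We obtain $G_k\ge\frac38\sum_i(1-a_{ki})$. Under honesty, (5) gives
$$G_k^*=\tfrac12(\operatorname{tr}R_k-1)=\tfrac12\sum_i(1-a_{ki}).\qquad∎$$

### A.4 Proof of Theorem 4.4

Let $B_{kt}$ be the sum of $A_j$ over the strategic agents $j$ who observe $\xi_{kt}$. By independence, $W=\sum_{k,t}(I+B_{kt})^{-1}J_k\xi_{kt}$ solves the equilibrium equation. Thus
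$$\ell=\sum_{k,t}p_{kt}\operatorname{tr}\big(R_kh(B_{kt})^2\big).$$
Since $\sum_tp_{kt}=1$, the private loss is the same sum with $B_{kt}$ replaced by $B_0=\mathbf 1_{\{k\in S\}}A_k$.

Fix $k,t$ and write $B=B_{kt}\succeq B_0$. Take an orthonormal eigenbasis of $R_k$ in $U_k$. Each basis vector $Z$ is also an eigenvector of $B_0$, so
$$\|h(B)Z\|\ge\langle Z,h(B)Z\rangle\ge\langle Z,h(B_0)Z\rangle=\|h(B_0)Z\|.$$
Square this and sum against the eigenvalues of $R_k$ to obtain the weak inequality.

These eigenvalues are positive. So equality requires the positive semidefinite operator
$$h(B)-h(B_0)=(I+B)^{-1}(B-B_0)(I+B_0)^{-1}$$
to vanish on $U_k$. As $(I+B_0)^{-1}U_k=U_k$, the difference $B-B_0$ then vanishes there too.

Suppose a strategic $j\ne k$ observes the piece. Then $A_j$ annihilates the nonzero matrix $Z=J_ke_j\in U_k\cap U_j$. This gives $R_jZ=Z$ and hence $R_kZ=0$, contradicting Lemma A.1(1). ∎

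### A.5 Proofs of Theorems 5.1 and 5.2

The map $Z\mapsto\Gamma^{1/2}Z\Gamma^{1/2}$ is an isometry from the space for $(\Gamma,\Sigma)$ to the space for $(I,\Gamma^{-1/2}\Sigma\Gamma^{-1/2})$. It preserves each agent's risk, so it intertwines the operators $R_k,Q_k,A_k$. The new market has the same number of factors, and is uniform if the old one was. We therefore take $\Gamma=I$ in the spectral estimates below.

Write $\Sigma=V\Lambda V^T$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and define
$$t_{ik}=\lambda_i\big[(\Sigma+\lambda_iI)^{-1}\big]_{kk}=\sum_jV_{kj}^2\frac{\lambda_i}{\lambda_i+\lambda_j}.$$
The next decomposition also appears in [JC24, Appendix A.1].

**Lemma A.2.** The eigenvalues of $R_k$ on $U_k$ are those of
$$\widehat R_k:=2\Lambda^{1/2}V^TJ_k^*J_kV\Lambda^{1/2}=T_k+C_k,$$
where $T_k=\operatorname{diag}(t_{1k},\dots,t_{nk})$, $C_k\succeq0$, and $\operatorname{tr}C_k=1/2$.

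*Proof.* The operators $LL^*$ and $L^*L$ have the same nonzero eigenvalues. Apply this with $L=\sqrt2J_kV\Lambda^{1/2}$. Solving (4) in the basis $V$ gives the decomposition, with
$$(C_k)_{ij}=\frac{\sqrt{\lambda_i\lambda_j}\,V_{ki}V_{kj}}{\lambda_i+\lambda_j}.$$
This matrix has trace $1/2$. It is a Gram matrix because $(\lambda_i+\lambda_j)^{-1}=\int_0^\infty e^{-s\lambda_i}e^{-s\lambda_j}\,ds$. ∎

**Lemma A.3.** Let $B=\Delta+FF^T$, with $\Delta\succ0$ diagonal and $F\in\mathbb R^{n\times r}$. Put $\theta_k=1-\Delta_{kk}(B^{-1})_{kk}$. Then $\theta_k\ge0$, $\sum_k\theta_k\le r$, and
$$\sum_k\frac{y_k^2}{(B^{-1})_{kk}}\le(r+1)\,y^TBy\qquad\text{for all }y.$$

*Proof.* We have $B^{-1}\preceq\Delta^{-1}$, so $\theta_k\ge0$. Also $\sum_k\theta_k=\operatorname{tr}(F^TB^{-1}F)\le r$. Cauchy–Schwarz gives $y_k^2\le(B^{-1})_{kk}\,y^TBy$. Hence
$$\frac{y_k^2}{(B^{-1})_{kk}}=\Delta_{kk}y_k^2+\theta_k\frac{y_k^2}{(B^{-1})_{kk}}\le\Delta_{kk}y_k^2+\theta_k\,y^TBy.$$
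Sum over $k$. ∎

In a uniform market, $\Sigma_0=\sigma^2I$ and all $\lambda_i\ge\sigma^2$. Apply Lemma A.3 to $B=\Sigma+\sigma^2I$, with $\Delta=2\sigma^2I$. Then $t_{ik}\ge\sigma^2(B^{-1})_{kk}=(1-\theta_k)/2$. By Lemma A.2,
$$2R_k\succeq(1-\theta_k)Q_k,\qquad\theta_k\ge0,\qquad\sum_k\theta_k\le r.\tag{9}$$

*Proof of Theorem 5.1.* For part 1, let the index $0$ mark objects defined with $\Sigma_0$ in place of $\Sigma$. Since
$$\|Q_kZ\|^2=\min\{\|Z'\|^2:Z'e_k=Ze_k\},$$
we have $\|Q_kZ\|\ge\|Q_k^0Z\|_0$.

The symmetric matrices with zero diagonal and $ZF=0$ form a space of dimension at least $N-nr$. On this space $\|Z\|=\|Z\|_0$, so Lemma A.1(3) gives
$$\langle Z,(I+A)Z\rangle\ge\sum_k\|Q_k^0Z\|_0^2=2\|Z\|^2.$$
By the min-max principle, $A$ has at least $N-nr$ eigenvalues that are at least one. Hence $\ell=\operatorname{tr}h(A)^2\ge(N-nr)/4$, which proves part 1.

For part 2, let $\mathcal A_{\rm pr}$ be the operator for private information. Every agent knows its own belief, so $\mathcal A\succeq\mathcal A_{\rm pr}$. Put $\chi(a)=(1-a)h(a)$. Cauchy–Schwarz and the monotonicity of $h$ give
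$$\sqrt{N\ell}\ge\mathbb E\langle Y,h(\mathcal A)Y\rangle\ge\mathbb E\langle Y,h(\mathcal A_{\rm pr})Y\rangle=\sum_{k,i}\chi(a_{ki}).$$
The function $\chi$ is concave, vanishes at $0$ and $1$, and equals $1/6$ at $1/2$. So $\chi(a)\ge\frac16(1-2|a-\frac12|)$ on $[0,1]$.

By (9), $a_{ki}-\frac12\le\theta_k/2$. These differences sum to zero, so $\sum_{k,i}|a_{ki}-\frac12|\le(n-1)r$. Thus $x=3\sqrt{\ell/N}$ is at least $1-2r/n$. Since $x^2\ge2x-1$, we conclude that $\ell/N\ge(1-4r/n)/9$. ∎

*Proof of Theorem 5.2.* By (3), $\operatorname{Eff}\ge1-h(\|A\|)^2$. In a uniform market, (9) gives $Q_k\preceq2R_k+\theta_kI$. Summing over $k$ yields $\|A\|\le r+1$.

In a general factor market, fix $Z\in\mathbb H$. Let $y_i=ZVe_i$ and $B_i=\Sigma+\lambda_iI$, so that $\|Z\|^2=\sum_iy_i^TB_iy_i$. Lemma A.2 gives
$$V^TJ_k^*J_kV\succeq\tfrac12\operatorname{diag}_i\big((B_i^{-1})_{kk}\big).$$
Using $Q_k=J_k(J_k^*J_k)^{-1}J_k^*$ and Lemma A.3,
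$$\langle Z,(I+A)Z\rangle\le2\sum_{i,k}\frac{(y_i)_k^2}{(B_i^{-1})_{kk}}\le2(r+1)\|Z\|^2.$$
Hence $\|A\|\le2r+1$. This proves both bounds. Sharpness is shown in Appendix B.1. ∎

### A.6 Proof of Theorem 5.3

The lower bound is Proposition 5.5(1). For the upper bound, it suffices to show that $\ell=\operatorname{tr}h(A)^2$ is at least $n-11n^{3/4}$. We may assume $\Gamma=I$ and $\ell\le n$. Put $\eta=\operatorname{tr}h(A)$, so that $\eta\le\sqrt{N\ell}\le n^{3/2}$.

First, $A_k\preceq2h(A_k)\preceq2h(A)$. Since $\sum_kR_k=I$, this gives $\sum_k\operatorname{tr}(R_kA_k)\le2\eta$. By Lemma A.2,
$$\operatorname{tr}(R_kA_k)=\operatorname{tr}(\widehat R_k-\widehat R_k^2)=\operatorname{tr}(T_k-T_k^2)+\operatorname{tr}\big(C_k(I-T_k-\widehat R_k)\big).$$
The last term is at least $-1/2$. Therefore
$$\sum_{i,k}t_{ik}(1-t_{ik})\le2\eta+n/2.\tag{10}$$

Second, let $\beta_k=\operatorname{tr}\big(A_k(I-h(A)^2)\big)\ge0$. Since $A_k\preceq I$ and $a(1-h(a)^2)\le2h(a)$,
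$$\operatorname{tr}A_k\le\ell+\beta_k,\qquad\sum_k\beta_k\le2\eta.\tag{11}$$

Now set $q=\lceil n^{3/4}\rceil$. By Lemma A.2 and (11),
$$n=\operatorname{tr}A_k+\operatorname{tr}R_k\le\ell+\beta_k+q+\sum_{i\ge q}t_{ik}.\tag{12}$$
Use the weights $\omega_k=1-t_{qk}\in[0,1]$. They satisfy $\omega_k\le1-t_{ik}$ for $i\ge q$, and
$$\sum_k\omega_k=\sum_j\frac{\lambda_j}{\lambda_q+\lambda_j}\ge\frac q2.$$
Multiply (12) by $\omega_k$, sum over $k$, and apply (10) and (11). We obtain $(n-\ell-q)\sum_k\omega_k\le4\eta+n/2$. Hence
$$n-\ell\le q+\frac{8\eta+n}q\le11n^{3/4}.\qquad∎$$

## B Analysis of Model Networks

### B.1 One Investor and $r+1$ Funds

This network adapts the two-fund example of [JC24]. Let $n\ge r+2$. Agents $1,\dots,r+1$ are funds, and agent $n$ is the investor. Let $u=(e_1+\dots+e_{r+1})/\sqrt{r+1}$. Let $E$ be the rank-$r$ Euclidean projection onto the vectors supported on the funds and orthogonal to $u$. Take $\Gamma=I$ and $\Sigma=I+sE$, which is a uniform $r$-factor market.

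If $v\perp e_n$ and $\Sigma v=\lambda v$, then (4) gives $\|J_nv\|^2=v^Tv/(2+2\lambda)$. So $Z=J_nu\in U_n$ has norm $1/2$. For each fund $k$,
$$J_ke_n=J_ne_k=\frac Z{\sqrt{r+1}}+J_nEe_k,$$
and the norm of the last term tends to zero as $s\to\infty$. Hence the distance from $Z$ to $U_k$ tends to zero. It follows that
$$\sum_k\|Q_kZ\|^2\ge(r+2-o(1))\|Z\|^2,$$
so $\|A\|\to r+1$.

Take $S=[n]$ and the deterministic beliefs $M=2\Sigma Z'$, where $Z'$ is a top eigenvector of $A$. Then $W^*=Z'$, and (3) gives $\operatorname{Eff}\to(2r+3)/(r+2)^2$. This completes Theorem 5.2. ∎

### B.2 The Chain of Shocks (Proof of Proposition 5.5)

Fix $n$. Let $z_{jk}=\sqrt{2\varepsilon^j}\,J_kb_j$ and $z_{j,n+1}=0$. Write $zz^*$ for the rank-one operator $Z\mapsto\langle z,Z\rangle z$. Then $R_k=\sum_jz_{jk}z_{jk}^*$. As $\sum_kR_k=I$, all these vectors have norm at most one.

The symmetry $b_j^TZb_k=b_k^TZb_j$ gives
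$$z_{jk}-z_{j,k+1}=\varepsilon^{(j-k)/2}(z_{kj}-z_{k,j+1}).$$
Hence $\|z_{jk}-z_{jj}\|\to0$ for $k\le j$.

Put $f_{jj}=\sqrt j\,z_{jj}$, and $f_{jk}=z_{jk}$ for $j<k$. Then $\sum_{j\le k}f_{jk}f_{jk}^*=I+o(1)$. There are exactly $\dim\mathbb H$ of these vectors, so they lie within $o(1)$ of an orthonormal basis.

In that basis, $R_k$ converges to a diagonal matrix. Its entries are $1$ at $f_{jk}$ for $j<k$, then $1/j$ at $f_{jj}$ for $j\ge k$, and zero elsewhere. This limit has rank $n$, as does $R_k$. So $Q_k$ converges to the projection onto its range.

It follows that $A_k$ has limiting entry $1-1/j$ at $f_{jj}$ for $j\ge k$, and zero elsewhere. Therefore $A$ has limiting entry $j-1$ at $f_{jj}$, and zero elsewhere.

For part 1, we get $\ell=\operatorname{tr}h(A)^2\to\sum_{j=2}^n(1-1/j)^2<n-1$.

For part 2, (5) gives $\mathbb Eg_1=\operatorname{tr}\big((A_1+\tfrac12R_1)(I+A)^{-2}\big)$. Subtracting $\mathbb Eg_1^0=1/2$, we find
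$$G_1\to\sum_{j=2}^n\frac{1-1/(2j)}{j^2}<1,\qquad G_1^*\to\frac12\sum_{j=2}^n\frac1j.$$

For part 3, $b_n=e_n$, so $W^*=M_{nn}J_ne_n$ is a multiple of $f_{nn}$. We have $Af_{nn}=(n-1)f_{nn}+o(1)$. Since $\Pi A=A$, this also gives $\Pi f_{nn}=f_{nn}+o(1)$. By (3), $\operatorname{Eff}\to1-(1-1/n)^2<2/n$. ∎
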